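\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{df}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Signal and Period Reconstruction from Unordered Pairs of Samples:\\
Bandlimited Signals and a Sharp Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples of a real signal taken a known time $\tau$ apart form a point of the plane, which traces a curve as the starting time varies. We prove that any arc of this curve determines a finite-energy bandlimited signal up to a time shift, among all such signals. This holds for every $\tau$, and neither the bandwidth nor the starting times need to be known. We also find the exact limit of this phenomenon: in the class of signals whose spectrum has $L^2$ norm $O(\xi^{-c\xi})$ outside $[-\xi,\xi]$, uniqueness holds if and only if $\tau<c$. Both results follow from a description of all ambiguities for entire signals that decay in every horizontal strip. Among bounded bandlimited signals, the curve determines the signal up to a time shift and, in the periodic case, aliasing, provided that $2\tau$ is not a period. Thus a period known to exceed $2\tau$ can be recovered even if the curve crosses itself and the period is commensurable with $\tau$. Finally, we construct consistent estimators of such a period from pairs with Gaussian noise of known variance, taken at independent times with an unknown non-atomic distribution.
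\end{abstract}

\section{Introduction}
A short train of samples taken at an unknown moment says little about a signal. A large collection of such trains may say much more, although it has no time stamps and no order. For a real signal $s$ and a sampling period $\tau>0$, the trains of length $d$ and their curve are
\begin{equation}
\mathbf{s}_{d,\tau}(t)=[s(t),s(t+\tau),\dots,s(t+(d-1)\tau)],\qquad
\mathcal{S}_{d,\tau}=\{\mathbf{s}_{d,\tau}(t):t\in\R\}.
\end{equation}
Rupniewski \cite{Rup20} proved that $\mathcal{S}_{d+1,\tau}$ determines the period $T>2\tau$ of a periodic signal if $\mathbf{s}_{d,\tau}$ is a covering map of a simple closed curve. It determines the signal up to a time shift if, in addition, $\tau/T$ is irrational. He gave a counterexample for rational $\tau/T$ and proposed the construction of consistent period estimators as a further problem.

The aim of this paper is a sampling theorem of this kind that needs no periodicity and no hypothesis on the shape of the curve. We use trains of length two, the shortest possible, since $\mathcal{S}_{1,\tau}$ is only the range of the signal. Our main result is that \emph{any arc of $\mathcal{S}_{2,\tau}$ determines a finite-energy bandlimited signal up to a time shift, for every $\tau$}. The Nyquist rate plays no role. A critical sampling period does exist, but it is set by a factorial rate of decay of the spectrum, and we determine it exactly (Theorem~\ref{t:main}). The proof rests on a structure theorem: two entire signals that decay in every horizontal strip can share an arc only if both come from one signal by changes of time that commute with the shift by $\tau$ (Theorem~\ref{t:structure}).

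We also treat bounded bandlimited signals for which $2\tau$ is not a period (Theorem~\ref{t:bounded}). For periodic bandlimited signals, this removes both the covering and the irrationality hypotheses of \cite{Rup20}. It also yields consistent estimators of the kind proposed there (Theorem~\ref{t:noise}).

Periodic signals have been reconstructed from the distribution of their trains when the starting times are uniform and $\mathbf{s}_{d,\tau}$ is regular and one-to-one on a period \cite{Rup20icassp,Rup21spl}. An algorithm for noisy trains in that setting was tested in \cite{Rup21icassp}. Vandewalle et al.\ \cite{Vandewalle07} treated unregistered sample sets in a known finite-dimensional signal space. Kumar \cite{Kumar13} showed that single samples at unknown random locations do not determine a bandlimited field. The delay embedding theorems \cite{Takens81,SYC91,BGS20,Spiewak25} give injectivity of the delay map, everywhere or almost everywhere, for typical observables. They do not recover the time parametrization of an orbit from its image. It is known from work on Clark's conjecture that a non-affine entire change of time destroys bandlimitedness \cite{XiaZhang92,Xia24}. In our problem no change of time is given, and the main task is to construct one from a common arc.

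Sections~\ref{s:factor} and~\ref{s:pulses} introduce common factors and primitive pulses. Section~\ref{s:pulserec} proves the structure theorem, and Section~\ref{s:threshold} derives the spectral threshold. Sections~\ref{s:period} and~\ref{s:noise} deal with bounded signals and with noise, and Section~\ref{s:conclusion} concludes. Outside the statements of the theorems and definitions, we rescale time so that $\tau=1$ unless $\tau$ is written explicitly.

\section{Common factors}\label{s:factor}
All our signals extend to entire functions. Let $W$ be $\C$ or the disjoint union of two copies of $\C$. Let $F=(f_n)$ be a finite or infinite family of holomorphic functions on $W$, with $f_0$ nonconstant on each component.

\begin{df}
Points $z,z'\in W$ are $F$-equivalent if there are sequences $z_j\to z$ and $z_j'\to z'$ with $z_j\ne z$ and $F(z_j)=F(z_j')$.
\end{df}

The next lemma is a form of the greatest common right factor of Eremenko and Rubel \cite{ER96}. We prove the version that we need. Here $\C^*=\C\setminus\{0\}$.

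\begin{lemma}\label{l:factor}
There are a Riemann surface $X$, a holomorphic surjection $\Pi\colon W\to X$ and holomorphic functions $A_n$ on $X$ such that $f_n=A_n\circ\Pi$, and such that $\Pi(z)=\Pi(z')$ exactly when $z,z'$ are $F$-equivalent. Each component of $X$ is isomorphic to $\C$ or $\C^*$.
\end{lemma}
\begin{proof}
Near $z\in W$ choose a coordinate $\zeta$, ranging over a disc centred at $0$, in which $f_0=f_0(z)+\zeta^m$. Let $e$ be the greatest common divisor of the positive exponents in the Taylor series of all the $f_n$. Then $F=a(\zeta^e)$ for a family $a=(a_n)$ holomorphic on a disc $D_z$, and $a_0(w)=a_0(0)+w^{m/e}$. For nonconstant holomorphic germs $\alpha,\beta$ with values in $D_z$,
\begin{equation}\label{e:cancel}
a\circ\alpha=a\circ\beta\quad\Longrightarrow\quad\alpha=\beta.
\end{equation}
Indeed, the entry $a_0$ gives $\beta=\theta\alpha$ for a root of unity $\theta$. Hence $a(\theta w)=a(w)$ on $D_z$, and $\theta=1$ by the choice of $e$.

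Define equivalence on the disjoint union of the discs $D_z$ in the same way, with the families $a$ in place of $F$. Let $w\in D_z$ and $w'\in D_{z'}$ be equivalent, with families $a,b$ and sequences $w_j,w_j'$. Take coordinates $u,v$ centred at $w,w'$ in which $a_0=c+u^k$ and $b_0=c+v^l$. Write $u(w_j)=\zeta_j^l$. Along a subsequence, $v(w_j')=\theta\zeta_j^k$ for a fixed root of unity $\theta$. By the identity theorem, the germs $\alpha\colon u=\zeta^l$ and $\beta\colon v=\theta\zeta^k$ satisfy $a\circ\alpha=b\circ\beta$. By \eqref{e:cancel}, $\beta$ is invariant under multiplication of $\zeta$ by $l$th roots of unity, so $l\mid k$. Similarly $k\mid l$. Thus $a=b\circ\phi$ for the biholomorphic germ $\phi\colon v=\theta u$, which sends $w$ to $w'$.

It follows that we have an equivalence relation with an open quotient map. By \eqref{e:cancel}, it identifies no two points of the same disc. It is also closed. To see this, let equivalent pairs $(w_j,w_j')$ tend to $(w,w')$. If $w_j\ne w$ infinitely often, the definition applies. Otherwise both sequences are eventually constant.

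The quotient $X$ is therefore a Hausdorff surface with charts $D_z$ and transition maps $\phi$. The local maps $\zeta^e$ define $\Pi$, and the $a_n$ define $A_n$. Each component of $X$ is noncompact, because $A_0$ is nonconstant on it, and it receives a nonconstant holomorphic map from $\C$. By uniformization it is $\C$ or $\C^*$.
\end{proof}

Since $\Pi$ is locally a power map, a holomorphic or antiholomorphic self-map of $W$ that sends equivalent points to equivalent points descends to a map of the same kind on $X$.

\begin{df}
Two signals overlap if, for some $L$, their pairs of samples with starting times in $[-L,L]$ form two sets with infinitely many common points.
\end{df}

Signals overlap whenever their curves $\mathcal{S}_{2,\tau}$ have uncountably many common points, in particular when they share an arc.

Let $s_1,s_2$ be nonconstant entire functions, real on $\R$, and let $2\le d\le\infty$. Take two copies of $\C$ and the family $(f_n)_{0\le n<d}$, where $f_n(z)=s_i(z+n)$ on the $i$th copy. We call $s_1,s_2$ \emph{$d$-linked} if a real point of the first copy is equivalent to a real point of the second. By compactness, overlapping signals are $2$-linked.

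For $d$-linked signals $X$ is connected. The restrictions $k_1,k_2\colon\C\to X$ of $\Pi$ satisfy
\begin{equation}\label{e:factor}
s_i(z+n)=A_n(k_i(z))\quad(0\le n<d),\qquad k_1(\R)\cap k_2(\R)\ne\emptyset.
\end{equation}
Complex conjugation descends to an antiholomorphic involution $\iota$ of $X$, which fixes $k_1(\R)\cup k_2(\R)$ pointwise. Its fixed set is a line if $X=\C$, and a circle or two opposite rays if $X=\C^*$.

\section{Primitive pulses}\label{s:pulses}
\begin{df}
A pulse is a nonzero entire function that is real on $\R$ and tends to $0$ as $|\Re z|\to\infty$, uniformly in every horizontal strip. A warp is an entire function $h$, real on $\R$, with $h(z+\tau)=h(z)+\tau$. A pulse $p$ is primitive if $p=q\circ h$, with $q$ a pulse and $h$ a warp, implies that $h$ is a translation.
\end{df}

An injective warp is a translation. If $p$ is a pulse and $h$ is a warp, then $h(z)-z$ is bounded in every horizontal strip and $h(\R)=\R$. Hence $p\circ h$ is a pulse with the same curves $\mathcal{S}_{d,\tau}$ as $p$, for all $d$. This is the mechanism of the counterexample in \cite{Rup20}.

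We call a pulse $p$ \emph{separating} if no two distinct points of $\C$ are equivalent for the family $(p(\cdot+n))_{n\ge0}$.

\begin{lemma}\label{l:primitive}
If pulses $s_1,s_2$ are $\infty$-linked, then $s_i=p\circ h_i$ for a primitive separating pulse $p$ and warps $h_1,h_2$.
\end{lemma}
\begin{proof}
Use \eqref{e:factor} with $d=\infty$, and put $A=A_0$. The shift by $1$ sends equivalent points to equivalent points. It therefore descends to a nonconstant holomorphic map $S\colon X\to X$ with $S(\Pi(z))=\Pi(z+1)$. Since $\Pi$ is open and onto, $A\circ S^n\to0$ locally uniformly as $n\to+\infty$.

Let $\tilde S=S$ if $X=\C$, and let $\tilde S$ be a lift of $S$ under $\exp$ if $X=\C^*$. Fix a disc on which $A$, or $A\circ\exp$, is bounded away from zero. On every compact set, the iterates of $\tilde S$ eventually omit this disc, so they form a normal family on $\C$. By the theorem of Fatou and Julia, a non-affine entire function has a point of non-normality \cite{Bergweiler93}. So $\tilde S(w)=aw+b$ with $a\ne0$, and $|a|\le1$ because there is no repelling fixed point. If $X=\C^*$, then $a$ is an integer and equals $\pm1$. In both cases $S$ is an automorphism. Consequently $A\circ S^n\to0$ locally uniformly also as $n\to-\infty$.

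Unless $X=\C$ and $S$ is a nontrivial translation, $S$ has the form $cw$ or $c/w$ in a suitable coordinate. If $S=c/w$ or $|c|=1$, every point is recurrent, and so $A\equiv0$. If $S=cw$ with $|c|\ne1$, the images of a compact annulus under the maps $S^n$, $n\in\Z$, cover $\C^*$. Then $A$ is bounded, hence constant. Both conclusions are false.

We may thus assume that $X=\C$, $S(w)=w+1$ and $k_1(0)=0$. The involution $\iota$ fixes $0$ and commutes with $S$, so $\iota(w)=\bar w$. Hence $h_i=k_i$ are warps and $p=A$ is a pulse.

Points that are equivalent for $(p(\cdot+n))_{n\ge0}$ lift under the open map $\Pi$ to equivalent points of $W$, so they coincide. Thus $p$ is separating. If $p=q\circ h$ with a warp $h$, then any two points with the same image under the open map $h$ are equivalent. So $h$ is injective, and $p$ is primitive.
\end{proof}

Every pulse is $\infty$-linked with itself. Therefore every pulse is a primitive pulse composed with a warp, and every primitive pulse is separating.

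The curve of a pulse tends to the origin at both ends. The next lemma shows that it cannot be continued analytically through these ends.

\begin{lemma}\label{l:escape}
Let $p$ be a primitive pulse. Suppose that $p=A\circ k$ and $p(\cdot+1)=B\circ k$, where $k\colon\C\to X$ is a holomorphic map to a connected Riemann surface and $A,B$ are holomorphic on $X$. Then $k(t)$ leaves every compact subset of $X$ as $t\to\pm\infty$ along $\R$.
\end{lemma}
\begin{proof}
It suffices to treat $t\to+\infty$. For the other end, use the primitive pulse $p(1-z)$ and the map $k(-z)$, and exchange $A$ with $B$.

Suppose that $k(t_j)\to w_0$ for some $t_j\to+\infty$. Then $A$ and $B$ vanish at $w_0$, say to orders $m$ and $l$. Choose a small closed coordinate disc $D=\{|w|\le r\}$ centred at $w_0$, on which $A=w^m$ and $B$ has no other zero. For each $L$ there is a half-strip $\{\Re z>x_L,\ |\Im z|<L\}$ on which $|p|<r^m$. Its image under $k$ is connected, meets $D$ and misses $\partial D$, so it lies in $D$. The union $\Omega$ of these half-strips is a domain with $\Omega+1\subset\Omega$. On $\Omega$, the function $u=w\circ k$ satisfies $p=u^m$, and
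\[
C^{-1}|p(z)|^{l/m}\le|p(z+1)|\le C|p(z)|^{l/m}.
\]

\emph{Step 1: $l=m$.} If $l<m$, take $z\in\Omega$ with $p(z)\ne0$. The numbers $p(z+n)$ are nonzero and tend to $0$, while the ratios of consecutive terms tend to infinity in modulus. This is impossible.

If $l>m$, fix $1<\lambda<l/m$. Iteration gives $\log|p(t)|\le-\delta\lambda^t$ for some $\delta>0$ and all large $t$. But $p$ is bounded and nonzero in the strip $0\le\Im z\le L$. The logarithmic integral theorem \cite{Koosis88}, transferred from a half-plane by $e^{\pi z/L}$, gives
\[
\int_\R e^{-\pi|t|/L}\log|p(t)|\,dt>-\infty .
\]
For $L>\pi/\log\lambda$ this is a contradiction.

\emph{Step 2: a parabolic germ.} Since $l=m$, we can write $B=\psi^m$ with $\psi$ univalent on $D$, provided that $r$ was chosen small enough. After multiplying $\psi$ by a root of unity,
\[
u(z+1)=\psi(u(z))\qquad(z\in\Omega).
\]
Thus $u(z)$ determines $p(z+n)$ for all $n\ge0$. As $u$ is open and $p$ is separating, $u$ is injective. It has no zero, because $u(z)=0$ would give $u(z+1)=0$.

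The domain $\Omega$ contains discs centred at real points $t$ with radii $R_t\to\infty$. Koebe's one-quarter theorem gives $|u'(t)/u(t)|\le4/R_t$. Hence $\psi'(0)=\lim u(t+1)/u(t)=1$. Since $u$ is injective, $\psi$ is not the identity, so $\psi(w)=w+cw^{\nu+1}+\cdots$ with $c\ne0$ and $\nu\ge1$.

Put $Z(w)=-1/(\nu cw^\nu)$. For large $R$, the punctured disc $U=\{|Z|>R\}$ lies in $D$, and on it
\begin{equation}\label{e:drift}
|Z(\psi^{\pm1}(w))-Z(w)\mp1|\le\tfrac14 .
\end{equation}
We use the Leau--Fatou theorem in the following form \cite[\S10]{Milnor06}. For large $R$, the set $\{\Re Z>R\}$ consists of $\nu$ petals, each mapped into itself by $\psi$. Each petal carries an injective holomorphic function $\Phi$ with $\Phi\circ\psi=\Phi+1$ and $\Phi/Z\to1$ as $Z\to\infty$.

By \eqref{e:drift}, $\Re Z(u(z+n))\to+\infty$ uniformly for $z$ in any disc centred at $0$. By connectedness, these points eventually lie in one petal, the same for all such discs. The function $\Phi(u(z+n))-n$ is independent of $n$ for large $n$. It defines an injective entire function that commutes with the shift by $1$, that is, a translation. Adding a constant to $\Phi$, we obtain $\Phi(u(t))=t$ for large real $t$.

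\emph{Step 3: $p$ is bounded.} By Rouch\'e's theorem, $v=\Phi^{-1}$ is defined on a sector $\Sigma=\{|\arg z|<\pi/3,\ |z|>R'\}$, and $Z(v(z))/z\to1$ there as $z\to\infty$. The identity theorem gives $p=v^m$ on $\Sigma$.

For large $y$ consider the square $Q=\{|\Re z-y|<1,\ |\Im z-y|<1\}\subset\Sigma$. If $z\in Q$, then $Z_0=Z(v(z))$ satisfies $|Z_0|>4R$ and $|\Im Z_0|\ge|Z_0|/2$. Hence $|Z_0-n|\ge\max(n,|Z_0|)/2$ for $n\ge0$. By induction and \eqref{e:drift}, every backward iterate $\psi^{-n}(v(z))$ stays in $U$, since
\[
|Z(\psi^{-n}(v(z)))|\ge|Z_0-n|-n/4\ge|Z_0|/4>R.
\]
The functions $v_n(z)=\psi^{-n}(v(z+n))$ on the squares $Q-n$ agree on consecutive overlaps. So $p=v_n^m$ on $Q-n$. These squares and $\Sigma$ cover the line $\Im z=y$, and therefore $|p|\le r^m$ on it. By symmetry and the maximum principle, the same bound holds for $|\Im z|\le y$. Since $y$ is arbitrarily large, this contradicts Liouville's theorem.
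\end{proof}

\section{Pulse reconstruction}\label{s:pulserec}
We now show that warps are the only source of ambiguity. The idea is to use the first peak of a pulse as a landmark. It forces two pulses with common trains of length $d$ to have common trains of length $2d-1$. The argument is in the spirit of the mountain-climbing problem \cite{Whittaker66}.

\begin{theorem}\label{t:structure}
Let $\tau>0$. Two pulses $s_1,s_2$ overlap if and only if $s_i=p\circ h_i$ for one primitive pulse $p$ and warps $h_1,h_2$. In particular, two primitive pulses that overlap differ by a time shift.
\end{theorem}
\begin{proof}
Warps of one pulse have the same curve, so they overlap. Conversely, by Lemma~\ref{l:primitive} each $s_i$ is a warp of a primitive pulse $p_i$. The pulses $p_1,p_2$ overlap, so they are $2$-linked. We must show that they differ by a time shift.

Let $H_i=\max_\R|p_i|$, and let $x_i$ and $x_i^*$ be the first and the last time at which $|p_i|=H_i$. Assume that $p_1,p_2$ are $d$-linked for some finite $d\ge2$, and apply \eqref{e:factor} to them. The connected set $k_1(\R)\cup k_2(\R)$ lies in one component $J$ of the fixed set of $\iota$. By Lemma~\ref{l:escape}, $J$ is not a circle, so we may identify it with $\R$. By the same lemma, each map $k_i\colon\R\to J$ tends to $-\infty$ or $+\infty$ at each end of the time axis. Orient $J$ so that $k_1(-\infty)=-\infty$.

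\emph{Step 1: both maps cross $J$ in the same direction.} Suppose that $k_i$ tends to $-\infty$ at one end at least. Then $k_i(\R)$ is an interval unbounded below, and $A_n\to0$ at the lower end of $J$. So, for $0\le n<d$, there is a smallest point $a_n\in J$ with $|A_n(a_n)|=H_i$, and it belongs to $k_i(\R)$.

If $k_i(-\infty)=-\infty$, the first visit of $k_i$ to $a_n$ is the first time at which $|p_i(t+n)|=H_i$. Thus
\begin{equation}\label{e:first}
k_i(x_i-n)=a_n,\qquad k_i(t)<a_n\quad\text{for }t<x_i-n.
\end{equation}
Taking $t=x_i-1$ gives $a_1<a_0$. If $k_i(+\infty)=-\infty$, then in the same way $k_i(x_i^*-n)=a_n$ and $k_i(t)<a_n$ for $t>x_i^*-n$. Taking $t=x_i^*$ gives $a_0<a_1$.

Hence $k_i$ cannot tend to $-\infty$ at both ends. By symmetry it cannot tend to $+\infty$ at both ends. Both maps are therefore onto $J$. It follows that $H_1=H_2$ and that the points $a_n$ do not depend on $i$. The map $k_1$ shows that $a_1<a_0$, which excludes $k_2(+\infty)=-\infty$. So \eqref{e:first} holds for $i=1,2$.

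\emph{Step 2: the trains get longer.} Choose intervals $I_i=(x_i-\delta_i,x_i)$ on which $|p_i|$ is analytic with a positive derivative, and such that $|p_1|(I_1)=|p_2|(I_2)$. Let $\phi\colon I_1\to I_2$ be the analytic map defined by $|p_2(\phi(t))|=|p_1(t)|$. These choices can be made independently of $d$.

Fix $0\le n<d$. By \eqref{e:first}, $k_2(I_2-n)$ contains an interval $(a_n-\varepsilon,a_n)$. For $t\in I_1$ close to $x_1$, the point $k_1(t-n)$ lies in that interval. Thus $k_1(t-n)=k_2(t'-n)$ for some $t'\in I_2$. Applying $A_n$ gives $p_1(t)=p_2(t')$, so $t'=\phi(t)$. Applying $A_j$ for $0\le j<d$ gives $p_1(t+j-n)=p_2(\phi(t)+j-n)$. By analyticity,
\begin{equation}\label{e:long}
p_1(t+n)=p_2(\phi(t)+n)\qquad\text{for all }t\in I_1\text{ and all integers }|n|<d.
\end{equation}
In particular, $p_1$ and $p_2$ are $(2d-1)$-linked.

By induction, \eqref{e:long} holds for all $n\in\Z$, with the same $I_1$ and $\phi$. So the pulses are $\infty$-linked. By Lemma~\ref{l:primitive} they are warps of one pulse, and the warps are translations because $p_1,p_2$ are primitive.
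\end{proof}

\section{The spectral threshold}\label{s:threshold}
It remains to recognize primitive pulses. For a pulse $s$ put $N_s(y)=\sup_{|\Im z|\le y}|s(z)|$. This supremum is attained on the line $\Im z=y$. By the three-lines theorem $\log N_s$ is convex, and by Liouville's theorem it is unbounded. Hence $\log N_s(y)\ge\delta y$ for some $\delta>0$ and all large $y$.

\begin{lemma}\label{l:growth}
If a pulse $s$ is not primitive, then $\liminf_{y\to\infty}e^{-2\pi y}\log N_s(y)>0$.
\end{lemma}
\begin{proof}
Write $s=p\circ h$ with $h(z)=z+\sum_n c_ne^{2\pi inz}$, where $c_{-n}=\bar c_n$. Fix $n\ge1$ with $c_n\ne0$. For $y>0$, the periodic function $v(x)=\Im h(x+iy)-y$ has mean zero, and its $n$th Fourier coefficient has modulus $|c_n|\sinh 2\pi ny$. Therefore
\[
V:=\max v\ge\tfrac12\int_0^1|v|\ge\tfrac12|c_n|\sinh 2\pi ny .
\]
Take any $w$ with $\Im w=y+V$, and consider the zero-free function $G(z)=\exp(2\pi i(h(z)-w))$. On the line $\Im z=y$ there are points $z_0,z_1$ with $|z_0-z_1|\le\frac12$, $|G(z_0)|=1$ and $|G(z_1)|=e^{2\pi V}$.

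If $G$ omitted the value $1$ in the disc $|z-z_0|<1$, Schottky's theorem would bound $|G(z_1)|$ by an absolute constant. So, for all large $y$, the function $h$ takes a value in $w+\Z$ in this disc. After an integer translation it takes the value $w$ in the strip $|\Im z|\le y+1$. As $w$ was arbitrary,
\[
\log N_s(y+1)\ge\log N_p(y+V)\ge\delta V\ge\delta'e^{2\pi y}
\]
for some $\delta'>0$ and all large $y$.
\end{proof}

For $s\in L^2(\R)$, with Fourier transform $\hat s(\eta)=\int s(t)e^{-2\pi i\eta t}\,dt$, define
\begin{equation}
E_s(\xi)=\Bigl(\int_{|\eta|>\xi}|\hat s(\eta)|^2\,d\eta\Bigr)^{1/2},\qquad
\kappa_\tau(s)=\limsup_{\xi\to\infty}\ \tau\xi\,E_s(\xi)^{1/(\tau\xi)}.
\end{equation}
Note that $\kappa_\tau(s)=\kappa_1(s(\tau\,\cdot))$. We have $\kappa_\tau(s)=0$ for every $\tau$ if $s$ is bandlimited, or if $s$ is the output of a Gaussian filter with a finite-energy input.

\begin{theorem}\label{t:main}
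Let $\tau>0$, and consider nonzero real signals of finite energy.
\begin{enumerate}
\item[(a)] If $\kappa_\tau(s_1)=\kappa_\tau(s_2)=0$ and the signals overlap, then $s_2(t)=s_1(t+b)$ for some real $b$.
\item[(b)] For every $\varepsilon>0$ there are a bandlimited signal and a signal with $\kappa_\tau<\varepsilon$ that have the same curves $\mathcal{S}_{d,\tau}$ for all $d$, but do not differ by a time shift.
\item[(c)] Let $c>0$. The curve $\mathcal{S}_{2,\tau}$ determines every signal with $E_s(\xi)=O(\xi^{-c\xi})$ up to a time shift within this class if and only if $\tau<c$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\kappa_1(s)=0$ and $\varepsilon>0$. For all integers $n\ge n_0$ we have $E_s(n)\le(\varepsilon/n)^n\le\varepsilon^n/n!$. With $Y=e^{2\pi y}\ge1$, the Cauchy--Schwarz inequality gives
\[
\int|\hat s(\eta)|e^{2\pi y|\eta|}\,d\eta\le\sqrt2\sum_{n\ge0}E_s(n)Y^{n+1}\le CY^{n_0}+\sqrt2\,Ye^{\varepsilon Y}.
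\]
By Fourier inversion and the Riemann--Lebesgue lemma, $s$ is a pulse, and $N_s(y)$ obeys the same bound. Since $\varepsilon$ is arbitrary, Lemma~\ref{l:growth} shows that $s$ is primitive. Now apply Theorem~\ref{t:structure}.

(b) This is Example~\ref{ex:sharp} below.

(c) If $\tau<c$, every signal in the class has $\kappa_\tau=0$, and (a) applies. If $\tau\ge c$, apply (b) with $\varepsilon=\tau$. Both signals then satisfy $E_s(\xi)\le\xi^{-\tau\xi}\le\xi^{-c\xi}$ for large $\xi$.
\end{proof}

\begin{example}\label{ex:sharp}
Let $\tau=1$, $p(z)=(\sin\pi z/\pi z)^2$ and $s(z)=p(z+a\sin2\pi z)$ with $a>0$. The two pulses have the same curves. They do not differ by a time shift, because the bandlimited pulse $p$ is primitive and $s$ is not.

We have $|p(w)|\le Ce^{2\pi|\Im w|}/(1+|w|^2)$. On the lines $\Im z=\pm y$, with $Y=e^{2\pi y}\ge1$, we also have $|a\sin2\pi z|\le aY$. Hence the $L^2$ norm of $s$ on these lines is at most $C_aY^{3/2}e^{2\pi aY}$. By the Paley--Wiener theorem for a strip,
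\[
E_s(\xi)\le C_a'\,Y^{3/2-\xi}e^{2\pi aY}.
\]
The choice $Y=\xi/(2\pi a)$ gives $\kappa_1(s)\le2\pi ea$, which is arbitrarily small.
\end{example}

\section{Period reconstruction}\label{s:period}
Let $\B$ be the class of nonconstant, bounded, real signals with compactly supported Fourier transform. Equivalently, these are the nonconstant entire functions of exponential type that are real and bounded on $\R$. The class contains all nonconstant real trigonometric sums with arbitrary frequencies.

We use three consequences of the Phragm\'en--Lindel\"of principle \cite{Boas54}. Members of $\B$ are bounded in horizontal strips. They have positive exponential type. A nonconstant entire function of order less than $1/2$ is unbounded on every ray.

We also use P\'olya's inequality \cite{Polya26,Hayman64}. If $A,k$ are entire, $k(0)=0$, and $M(r,\cdot)$ is the maximum modulus on $|z|=r$, then
\begin{equation}\label{e:polya}
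M(r,A\circ k)\ge M\bigl(c_0M(r/2,k),A\bigr)
\end{equation}
with an absolute constant $c_0>0$. The condition $k(0)=0$ can be arranged by a translation. Suppose that $A\circ k$ is nonconstant and of exponential type. Then \eqref{e:polya} shows that $k$ is of exponential type. The order of $A$ is at most $1/m$ if $k$ is a polynomial of degree $m$, and it is zero if $k$ is transcendental. If $k$ has positive type, then $\liminf_{\rho\to\infty}\log M(\rho,A)/\log\rho<\infty$, so $A$ is a polynomial.

\begin{lemma}\label{l:affine}
Let $s\in\B$, and assume that $2$ is not a period of $s$. If $s=A\circ k$ and $s(\cdot+1)=B\circ k$, where $A,B,k$ are entire and real on $\R$, then $k$ is affine.
\end{lemma}
\begin{proof}
The function $k$ is not symmetric about any point $t_0$. Otherwise $s$ and $s(\cdot+1)$ would both be symmetric about $t_0$, which gives
\[
s(z-1)=s(2t_0-z+1)=s(z+1).
\]
In particular, $k$ is not quadratic. If $k$ is not affine, $A$ therefore has order at most $1/3$. Since $A$ is bounded on $k(\R)$, this interval contains no ray, and so $k\in\B$. It follows that $A$ and $B$ are polynomials. Their degrees are equal, because $s$ and $s(\cdot+1)$ have the same type.

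We have $A(k(z+1))=B(k(z))$. Thus $z\mapsto(k(z),k(z+1))$ maps $\C$ into one irreducible component $\Gamma$ of the algebraic curve $A(y)=B(x)$. The highest-degree part of this equation has distinct linear factors, none proportional to $x$ or $y$. So $\Gamma$ has $\deg\Gamma$ distinct points at infinity. By Picard's theorem, applied to the normalization of $\Gamma$, there are at most two.

If $\Gamma$ is a line, then $k(z+1)=ck(z)+c'$ with real $c,c'$. Comparing the ranges on $\R$ gives $c=\pm1$, and $c'=0$ if $c=1$. In both cases $2$ is a period of $k$, which is excluded.

If $\Gamma$ is a conic, it has an equation $\ell_1\ell_2=1$, where $\ell_1,\ell_2$ are affine forms with independent linear parts. The function $\ell_1(k(z),k(z+1))$ is zero-free and of exponential type, so it equals $e^{\alpha z+\beta}$. Hence $k$ is a linear combination of $1$, $e^{\alpha z}$ and $e^{-\alpha z}$. Being real and bounded on $\R$, it is a constant plus a sinusoid. So it is symmetric about a point, which is excluded too.
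\end{proof}

\begin{theorem}\label{t:bounded}
Let $s_1,s_2\in\B$ overlap, and assume that $2\tau$ is not a period of $s_1$. Then $s_2(t)=s_1(at+b)$ for real $a\ne0$ and $b$, where either $a=1$ or $(a-1)\tau$ is a period of $s_1$. In particular, the signals differ by a time shift if $s_1$ is not periodic, or if both are periodic with minimal periods greater than $2\tau$.
\end{theorem}
\begin{proof}
Use \eqref{e:factor} with $d=2$. If $X=\C$, choose its coordinate so that $\iota(w)=\bar w$. Then $k_1$ is affine by Lemma~\ref{l:affine}. Hence $A_0$ has order one, and $k_2$ is affine by \eqref{e:polya}.

If $X=\C^*$, write $k_i=\exp g_i$. The nonconstant periodic function $A_0\circ\exp$ has order at least one, so each $g_i$ is affine by \eqref{e:polya}. Choose real $x_1,x_2$ with $k_1(x_1)=k_2(x_2)=w_0$. Then $k_i(z)=w_0e^{\alpha_i(z-x_i)}$. The period $2\pi\sqrt{-1}/\alpha_i$ of $s_i$ must be real, because $s_i$ is nonconstant and bounded in horizontal strips. So $\alpha_2/\alpha_1$ is real.

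In both cases $k_2(z)=k_1(az+b)$ with real $a\ne0$ and $b$. Applying $A_0$ and $A_1$ gives
\[
s_2(z)=s_1(az+b),\qquad s_2(z+1)=s_1(az+b+1).
\]
Therefore $s_1(w+a)=s_1(w+1)$ for all $w$, which is the first assertion.

If $s_1$ has minimal period $T>2$, then $a=1+nT$ for an integer $n$. If also the minimal period $T/|a|$ of $s_2$ exceeds $2$, then $|n|\le(|a|+1)/T<1$. Hence $a=1$.
\end{proof}

The values $a\ne1$ describe ordinary aliasing, and each of them does preserve all the curves $\mathcal{S}_{d,\tau}$. The theorem allows $\tau/T$ to be rational. This is consistent with the counterexample of \cite{Rup20}, whose warped sinusoid is not bandlimited. The hypothesis on $2\tau$ cannot be omitted.

\begin{example}
For $\tau=1$, the signals $\cos\pi t$ and $\cos^3\pi t$ have the same curve of pairs, namely the segment from $(-1,1)$ to $(1,-1)$. They are not related by an affine change of time.
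\end{example}

\section{Reconstruction from noisy pairs}\label{s:noise}
Suppose that we observe $n$ points
\begin{equation}\label{e:data}
\mathbf{q}_j=[s(t_j),s(t_j+\tau)]+\eta_j,\qquad j=1,\dots,n.
\end{equation}
The unobserved times $t_j$ are independent, with an unknown non-atomic law $\mu$. The errors $\eta_j$ are independent of each other and of the times, and have law $N(0,\sigma^2I)$ with known $\sigma\ge0$. No bound on the bandwidth or on the amplitude of $s$ is given. We apply the standard minimum-distance method on a sequence of compact models.

\begin{theorem}\label{t:noise}
In each of the following cases there are estimators $\tilde s_n$, depending only on the data \eqref{e:data}, $\tau$ and $\sigma$, such that almost surely
\[
\inf_{b\in\R}\ \sup_{|t|\le L}|\tilde s_n(t)-s(t+b)|\to0\qquad\text{for every }L.
\]
\begin{enumerate}
\item[(a)] The signal $s\in\B$ is not periodic, and $\mu$ has compact support.
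\item[(b)] The signal $s\in\B$ has minimal period $T>2\tau$. In this case there are also estimators $\tilde T_n$ with $\tilde T_n\to T$ almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
For probability measures on $\R^2$, let $\Delta$ be the distance between their characteristic functions in $L^2$ of the standard Gaussian measure. It is a metric that is continuous under weak convergence. Let $P$ be the law of $\mathbf q_j$ and $P_n$ the empirical law. The fourth moment of $\Delta(P_n,P)$ is $O(n^{-2})$. By the Borel--Cantelli lemma, almost surely $\Delta(P_n,P)\le n^{-1/8}$ for all large $n$.

Below we specify compact metric spaces $\Theta_1,\Theta_2,\dots$ of candidates $\theta$, each with a law $P_\theta$ of a noisy pair that depends continuously on $\theta$. Fix a dense sequence in each space. Take the first space whose sequence contains a candidate with $\Delta(P_\theta,P_n)<2n^{-1/8}$, and let $\theta_n$ be the first such candidate. If there is none, make a fixed default choice.

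Call $\theta$ \emph{exact} if $P_\theta=P$, and let $\Theta_*$ be the first space with an exact candidate. The earlier spaces are at positive distance from $P$. Hence, almost surely, $\theta_n\in\Theta_*$ for large $n$, and every accumulation point of $(\theta_n)$ is exact.

The Gaussian characteristic function has no zeros, so an exact candidate has the true law of noiseless pairs. This law is non-atomic, because the level sets of $s$ are countable. The curve of the candidate thus has uncountably many points in common with that of $s$, and Theorem~\ref{t:bounded} applies.

(a) Let $\Theta_j$ consist of an entire function $g$, real on $\R$ with $|g(z)|\le je^{j|\Im z|}$, and a law of starting times on $[-j,j]$. This space is compact under locally uniform and weak convergence, and the true model belongs to some $\Theta_j$. For every exact candidate, $g$ is a time shift of $s$. Take for $\tilde s_n$ the function in $\theta_n$.

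(b) For positive integers $N,K$, let $\Theta_{N,K}$ consist of triples $(f,\alpha,\mu')$. Here $f$ is a real $1$-periodic trigonometric polynomial of degree at most $N$ with $\sup|f|\le K$, $\alpha\in[0,\frac12]$, and $\mu'$ is a law on $\R/\Z$. The noiseless pair is $[f(x),f(x+\alpha)]$, where $x$ has law $\mu'$. List these spaces in order of increasing $N+K$.

Write $s(t)=f_0(\alpha_0t)$, where $\alpha_0=1/T\in(0,\frac12)$ and $f_0$ has minimal period $1$ and degree $N_0$. If $(f,\alpha,\mu')$ is exact, the signal $f((\alpha+1)t)$ overlaps $s$. Theorem~\ref{t:bounded} gives $f(x)=f_0(mx+b)$ with $m(\alpha+1)\in\alpha_0+\Z$. Since $f$ is $1$-periodic and nonconstant, $m$ is a nonzero integer. Thus
\[
m\alpha\equiv\alpha_0\pmod 1,\qquad \deg f=|m|N_0,\qquad\sup|f|=\sup|f_0|.
\]
It follows that $\Theta_*=\Theta_{N_0,K_0}$, where $K_0=\lceil\sup|f_0|\rceil$. In this space $m=\pm1$, and the ranges of $\alpha$ and $\alpha_0$ force $m=1$ and $\alpha=\alpha_0$. If $\theta_n=(f_n,\alpha_n,\mu_n')$, we may take $\tilde s_n(t)=f_n(\alpha_nt)$ and $\tilde T_n=1/\alpha_n$, with any default value when $\alpha_n=0$.
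\end{proof}

\section{Conclusion}\label{s:conclusion}
One arc of the curve of pairs of samples identifies a real finite-energy bandlimited signal up to a time shift, whatever the sampling period. The condition $\kappa_\tau=0$ is enough for this, and no positive bound on $\kappa_\tau$ is (Theorem~\ref{t:main}). Beyond that threshold, the ambiguities among pulses are exactly the warps (Theorem~\ref{t:structure}). For bounded bandlimited signals, only time shifts and aliasing remain, as long as $2\tau$ is not a period (Theorem~\ref{t:bounded}).

These are results on uniqueness and consistency. We have not obtained rates of convergence for the estimators of Theorem~\ref{t:noise}, or an efficient way to compute them. Both are natural next questions.

\end{document}
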